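\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Left Large Deviations of the Top Eigenvalue for Non-Gaussian Random Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study rare events where the top eigenvalue (injective norm) of a symmetric random tensor of order $p\ge3$ and side $N$ is much smaller than usual. Entries with distinct indices are i.i.d.\ and are centered by their empirical mean; the other entries vanish. For every entry law, with no moment or regularity assumption, we compute the Laplace transform of the squared norm at speed $N^p$. We obtain an upper bound on the left tail for every law, and the exact rate function whenever the limiting transform is differentiable. This covers all two-point, log-concave and symmetric unimodal laws. For bounded entries the transition at the typical value is of second order, except for unbiased two-point laws, where it is of first order. The proof rests on a sharp small ball inequality for tensors with arbitrary independent entries.
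\end{abstract}

\maketitle

Principal components analysis (PCA) compares the leading eigenvalue of a dataset with what pure noise would produce. Many datasets, such as records of interactions among triples of individuals, carry three or more indices. The leading component is then the best rank-one approximation of a tensor, and its weight is the top eigenvalue \cite{RM}. To decide whether an observed value is abnormally large or small, one needs the tails of this eigenvalue in a null model. Realistic null models are seldom Gaussian: their entries are signs, counts or indicators.

For Gaussian and Wishart matrices, both tails follow from the Coulomb gas. Majumdar and Vergassola \cite{MV} obtained the right tail, of speed $N$, by detaching one charge from an undisturbed sea of eigenvalues (see also \cite{BDG}). In the left tail, of speed $N^2$, the whole sea is rearranged \cite{DM,VMB}. The left rate function vanishes cubically at the typical value, which is a third-order transition \cite{MS}. Non-Gaussian entries have no Coulomb gas description, and already their right tail required different methods \cite{GH,CDG}.

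For tensors there is no Coulomb gas even in the Gaussian case. The top eigenvalue is then the ground state energy of the spherical $p$-spin glass, whose typical value is known \cite{ABC} and universal \cite{SS}. Following the replica predictions of \cite{LFD}, Huang and Sellke \cite{HS} determined the Gaussian right tail and showed that the Gaussian left tail has speed at least $N^2$. For Ising spins the right tail was found in \cite{CGKLM}. The aim of this Letter is to compute the left tail for general entries. We show that its speed is $N^p$, and that no rearrangement of the entries is cheaper than a reduction of their variance, in the sense of Theorem 1 below.

\medskip
Fix $p\ge3$. Let $\cE$ be the set of $p$-element subsets of $\{1,\dots,N\}$ and $D=|\cE|$. An array $X\in\mathbb R^{\cE}$ represents a symmetric tensor that vanishes on repeated indices. For $x\in\mathbb R^N$ write $x_e=\prod_{i\in e}x_i$ and $\hat x=(x_e)_{e\in\cE}$. All norms $|\cdot|$ are Euclidean. We set
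\begin{equation}
\lambda(X)=\max_{|x|\le1}|\ip{X}{\hat x}|,\qquad \lambda_*=E_0\sqrt{N/p!}\,.
\end{equation}
The constant $E_0=E_0(p)$ is defined as follows: the centered Gaussian field with covariance $N(\sigma\cdot\tau/N)^p$ on the sphere of radius $\sqrt N$ has expected maximum $(E_0+o(1))N$ \cite{ABC}.

For centered i.i.d.\ entries with variance $s^2$ and all moments finite,
\begin{equation}
\E\lambda(X)\le(s+o(1))\lambda_*. \label{univ}
\end{equation}
Indeed, add independent centered entries on the repeated indices, with the variances of the rotation invariant model. By \cite[Theorem 1.4]{SS}, the maximum and the minimum of the resulting form, divided by $\lambda_*$, converge in $L^1$ to $s$ and $-s$. Jensen's inequality then removes the added entries.

For a probability law $\nu$ on $\mathbb R$ and $\gamma,s>0$, define
\begin{align}
\Lambda_\nu(\gamma)&=-\ln\sup_{y\in\mathbb R}\int e^{-\gamma(x-y)^2}d\nu(x)=\min_\mu\big\{\KL(\mu|\nu)+\gamma\Var\,\mu\big\},\label{Lam}\\
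\Phi_-(s)&=\sup_{\gamma>0}\big\{\Lambda_\nu(\gamma)-\gamma s^2\big\}.
\end{align}
Here $\KL$ is relative entropy, and the second equality in (\ref{Lam}) is the Gibbs variational principle. The function $\Lambda_\nu$ is concave, tends to $0$ at $0$, and is $o(\gamma)$ at infinity. Hence $\Phi_-$ is finite and continuous on $(0,\infty)$.

\medskip\noindent
{\bf Theorem 1.} {\it Let $p\ge3$ and let the $X_e$ be i.i.d.\ with an arbitrary law $\nu$. Let $\bar X$ be their empirical mean and $\lambda^\circ=\lambda(X-\bar X\mathbf 1)$.

(i) For every $\gamma>0$,
\begin{equation}
\lim_{N\to\infty}\frac1D\ln\E\exp\big[-\gamma D(\lambda^\circ/\lambda_*)^2\big]=-\Lambda_\nu(\gamma).
\end{equation}

(ii) For every $s>0$,
\begin{equation}
\limsup_{N\to\infty}\frac1D\ln\Prob(\lambda^\circ\le s\lambda_*)\le-\Phi_-(s).
\end{equation}
If $\Lambda_\nu$ is differentiable on $(0,\gamma_0)$, the limit exists and equals $-\Phi_-(s)$ whenever $s^2>\Lambda_\nu'(\gamma_0-)$. When $\gamma_0=\infty$, this covers every $s>0$.

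(iii) If the supremum in (\ref{Lam}) is attained at $y=0$ for every $\gamma$, the same statements hold for the uncentered $\lambda(X)$.}
\medskip

Let us look at some examples. Take Bernoulli entries with parameter $q\le1/2$. Up to normalization and the treatment of repeated indices, $\lambda^\circ$ is the second eigenvalue of an Erd\H os--R\'enyi hypergraph \cite{FW}. The minimum in (\ref{Lam}) may be taken over Bernoulli laws with parameter $r\le q$. Their relative entropy is strictly convex in the variance $r(1-r)$, since its derivative is $-2[\mathrm{artanh}\,u-\mathrm{artanh}(1-2q)]/u$ with $u=1-2r$. So $\Lambda_\nu$ is differentiable, and for $s^2\le q(1-q)$ the exact rate is
\begin{equation}
\Phi_-(s)=r\ln\frac rq+(1-r)\ln\frac{1-r}{1-q},\qquad r=\frac{1-\sqrt{1-4s^2}}2 .
\end{equation}
For log-concave $\nu$, the integral in (\ref{Lam}) is log-concave and analytic in $y$. Its maximizer is unique, so $\Lambda_\nu$ is again differentiable. If $\nu$ is symmetric and unimodal, or has a nonnegative characteristic function, the maximizer is $y=0$. Then $\Lambda_\nu(\gamma)=-\ln\E e^{-\gamma X_e^2}$ is smooth and (iii) applies. Standard Gaussian entries give $\Phi_-(s)=(s^2-1)/2-\ln s$ for $s\le1$.

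Now let $\nu$ be bounded, with mean $0$ and variance $1$. For small $\gamma$ the logarithm of the integral in (\ref{Lam}) is strictly concave in $y$. Thus $\Lambda_\nu$ is smooth near $0$, with $\Lambda_\nu(\gamma)=\gamma-\frac12\Var(X_e^2)\gamma^2+O(\gamma^3)$. As $s\uparrow1$, the exact rate therefore satisfies
\begin{equation}
\Phi_-(s)\sim\frac{2(1-s)^2}{\Var(X_e^2)}\quad\text{if }\Var(X_e^2)>0,\qquad
\Phi_-(s)\sim1-s\quad\text{if }X_e=\pm1,
\end{equation}
where the second case comes from the Bernoulli formula. These replace the cubic law of Gaussian matrices.

Theorem 1 follows from a small ball inequality that does not require identical distributions.

\medskip\noindent
{\bf Theorem 2.} {\it Fix $p\ge3$ and $s,\gamma,\Lambda_0>0$. If the $X_e$ are independent with arbitrary laws $\nu_e$, then
\begin{equation}
\ln\Prob\big(\lambda(X)\le s\lambda_*\big)\le\gamma s^2D-\sum_{e}\min\{\Lambda_{\nu_e}(\gamma),\Lambda_0\}+o(D),
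\end{equation}
where the error is uniform in the laws.}
\medskip

Apart from the cutoff $\Lambda_0$ and the error term, this is the Chernoff bound for a Euclidean ball of radius $s\sqrt D$ with an arbitrary center. We will use that each fiber of the tensor has norm at most $C\lambda(X)$, by polarization. In particular,
\begin{equation}
|X|^2\le CN^{p-1}\lambda(X)^2. \label{frob}
\end{equation}

\noindent{\it Proof of Theorem 1 from Theorem 2.} Fix $e_0\in\cE$. If $\lambda^\circ\le s\lambda_*$, then $|X_{e_0}-\bar X|\le C\sqrt N$. Since $\lambda(\mathbf 1)\le\sqrt D$, some $b$ in a fixed grid of polynomial size satisfies $\lambda(X-(X_{e_0}+b)\mathbf 1)\le s\lambda_*+1$. Given $X_{e_0}$, this array has independent entries, and all but one follow a translate of $\nu$. Translations do not change $\Lambda_\nu$. Theorem 2, applied with a slightly larger $s$, and a union bound give
\[
\ln\Prob(\lambda^\circ\le s\lambda_*)\le D\big(\gamma s^2-\Lambda_\nu(\gamma)+o(1)\big).
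\]
This is the upper bound in (ii). Cutting the range of $(\lambda^\circ/\lambda_*)^2$ into finitely many short intervals and a half-line gives the upper bound in (i).

Conversely, let $y$ attain the supremum in (\ref{Lam}), and let $\mu\propto e^{-\gamma(x-y)^2}\nu$. This law has all moments, mean $y$, and some variance $s_\gamma^2$. Also $\KL(\mu|\nu)=\Lambda_\nu(\gamma)-\gamma s_\gamma^2$. Under $\mu^{\otimes D}$ we have $\E\lambda((\bar X-y)\mathbf 1)=O(1)$. By (\ref{univ}) and Markov's inequality, the event $\lambda^\circ\le s\lambda_*$ then has probability bounded below whenever $s>s_\gamma$. The law of large numbers for the log-likelihood ratio gives
\begin{equation}
\liminf\frac1D\ln\Prob(\lambda^\circ\le s\lambda_*)\ge-\Lambda_\nu(\gamma)+\gamma s_\gamma^2\qquad(s>s_\gamma).\label{low}
\end{equation}
This proves (i). By (\ref{Lam}), $s_\gamma^2=\Lambda_\nu'(\gamma)$ wherever the derivative exists. To finish (ii), let $s_\gamma\uparrow s$ if $s^2\le\Lambda_\nu'(0+)$, and let $\gamma\downarrow0$ otherwise. When $y=0$, neither bound needs the centering, which proves (iii). \done

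\medskip
The idea behind Theorem 2 is the following. Conditioned on the rare event, the entries are dependent. We reveal them in stages and write $X$ approximately as a predictable drift plus a noise $Y$, built from Gaussian increments with adaptively chosen variances. We then construct a measure on near maximizers of $Y$ whose barycenter has, as its $e$-th entry, nearly a stochastic integral against $Y_e$ alone. This barycenter is orthogonal to the drift, so the drift cannot lower the maximum.

We work with the finite set
\[
\Omega=\{\sigma\in(\eta\mathbb Z)^N:\ \max_i|\sigma_i|\le L,\ |\sigma|^2\le N\},
\]
which is invariant under sign changes and has $e^{O(N)}$ elements. For an array $y$ put $H_y(\sigma)=N^{-(p-1)/2}\ip y{\hat\sigma}$. Let $G$ be a standard Gaussian array. A {\em profile} is an array $w\ge0$, and products of arrays are taken entrywise. Write
\[
\cM(w)=\E\max_\Omega H_{\sqrt wG},\qquad\bar w=N^{-p}\sum_ew_e .
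\]
Our first step shows that an uneven profile does not lower the maximum. The interpolation is that of Bates and Sohn for balanced multi-species models \cite{BS}. The weights that remove the balance condition come from the entropy proof of Sidorenko's inequality for trees.

\medskip\noindent
{\bf Lemma 1.} {\it Given $K,\varepsilon>0$, there are $\eta,L$ such that $\cM(w)\ge N(E_0\sqrt{\bar w}-\varepsilon)$ for all large $N$ and all $w\in[0,K]^{\cE}$.}

\medskip\noindent{\it Proof.} We may assume $\bar w\ge(\varepsilon/E_0)^2$. In this proof $C$ depends only on $p,K,\varepsilon$.

Let $h_n$ be the Gaussian field with covariance $n(u\cdot u'/n)^p$ on the sphere of radius $\sqrt n$. Its maximizer can be taken uniformly distributed, and its Lipschitz constant is $O(\sqrt n)$ in $L^2$. Clip the maximizer's coordinates, renormalize, and pass to a net. For large $n$ this gives a subset $\mathcal U$ of the sphere, with coordinates bounded by $C$, such that
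\[
|\mathcal U|\le e^{Cn},\qquad\E\max_{\mathcal U}h_n\ge n\big(E_0-\varepsilon/(2\sqrt K)\big).
\]

Let $\delta>0$. The weak regularity lemma \cite{FK} gives $k\le k(\delta,K)$ classes of equal size $n$, covering all but fewer than $k$ indices. It also gives a symmetric array $P_{b_1\dots b_p}\in[0,K]$, with average $\bar P=\bar w+o(1)$, such that
\[
\Big|N^{-p}\ip w{\hat z}-k^{-p}\sum_{b_1,\dots,b_p}P_{b_1\dots b_p}\bar z_{b_1}\cdots\bar z_{b_p}\Big|\le\delta\qquad(z\in[-1,1]^N).
\]
Here $\bar z_b$ is the average of $z$ over class $b$. Draw $(b_1,\dots,b_p)$ with probability proportional to $P$, and define
\[
\alpha_b=k\,\Prob(b_1=b)\le C,\qquad c_b=\bar P\alpha_b^2\,\E[\alpha_{b_2}\cdots\alpha_{b_p}\mid b_1=b].
\]
Since $\E\ln\alpha_{b_1}=k^{-1}\sum_b\alpha_b\ln\alpha_b\ge0$, Jensen's inequality gives
\begin{equation}
\frac1k\sum_b\sqrt{c_b}\ \ge\ \sqrt{\bar P}\,\exp\Big(\frac{p-1}2\E\ln\alpha_{b_1}\Big)\ \ge\ \sqrt{\bar P}.\label{sid}
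\end{equation}

For $u=(u^b)\in\mathcal U^k$, let $\sigma(u)$ equal $\sqrt{\alpha_b}\,u^b$ on class $b$, rounded toward zero to $\eta\mathbb Z$, and zero elsewhere. Taking $\eta=\delta$ and $L=C$, we have $\sigma(u)\in\Omega$. Put $R_b=u^b\cdot u'^b/n$. The covariance of $F_1(u)=H_{\sqrt wG}(\sigma(u))$ is within $C\delta N$ of
\[
Nk^{-p}\sum_{b_1,\dots,b_p}P_{b_1\dots b_p}\prod_j\alpha_{b_j}R_{b_j}.
\]
Compare this with $F_0(u)=\sum_b\sqrt{c_b}\,h_n^b(u^b)$, built from independent copies of $h_n$, which has covariance $n\sum_bc_bR_b^p$. Let $\Delta$ be the covariance of $F_1$ minus that of $F_0$. Then $|\Delta|\le CN$ and $|\Delta(u,u)|\le C\delta N$. By the inequality of arithmetic and geometric means, $\Delta(u,u')\le C\delta N$ whenever all $R_b\ge-\delta$.

We now use Talagrand's positivity principle in the form of \cite{Pan}. For each $\delta'>0$ there is a random field $g$ on the unit sphere, a mixture of centered Gaussian fields with variances bounded in terms of $\delta'$ only, with the following property. If any probability measure on the sphere is reweighted by $e^g$, two samples from it have scalar product below $-\delta'$ with mean probability at most $\delta'$. Take $\delta'=\delta/k$ and independent copies $g_b$, and set
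\[
\phi(\theta)=\frac1\beta\E\ln\sum_u\exp\Big[\beta\sqrt\theta F_1(u)+\beta\sqrt{1-\theta}F_0(u)+\sum_bg_b(u^b/\sqrt n)\Big].
\]
Apply the principle to the marginal law of $u^b$, conditionally on all fields other than $g_b$. Two Gibbs samples $u,u'$ then have all $R_b\ge-\delta$ with probability at least $1-\delta$. Gaussian integration by parts gives
\[
\phi'(\theta)=\tfrac\beta2\,\E[\Delta(u,u)-\Delta(u,u')]\ge-C\beta\delta N .
\]
The fields $g_b$ change $\phi$ by a quantity bounded in $N$. Hence $\E\max F_1\ge\E\max F_0-CN(\beta^{-1}+\beta\delta)-o(N)$. Choose $\beta$ large, then $\delta$ small, and use (\ref{sid}). \done

\medskip
The second step is a sharp form of disorder chaos. Given $\beta>0$, put $a=\beta N^{-(p-1)/2}$ and let $\mathcal G_y(\sigma)\propto\exp(a\ip y{\hat\sigma})$ be the Gibbs measure on $\Omega$. Write
\[
Z=\sigma\cdot\tau/\sqrt N,\qquad R=\sigma\cdot\tau/N,\qquad Q_w(\sigma,\tau)=\sum_ew_e\sigma_e\tau_e,\qquad Q=Q_{\mathbf 1}.
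\]
Suppose that every monomial in the variables $\sigma_i\tau_i$ has nonnegative mean, as happens when $\sigma,\tau$ are i.i.d. Comparing coefficients then gives, for $0\le w\le K$ and integers $j\ge1$,
\begin{equation}
\E Q_w^{2j}\le K^{2j}\,\E(\sigma\cdot\tau)^{2pj}.\label{dom}
\end{equation}

\noindent
{\bf Lemma 2.} {\it Fix $\eta,L,\beta,K$ and $r_*<1$. Let $(y_e,y_e')$ be independent centered Gaussian pairs, with both variances equal to $w_e\le K$ and correlation $r_e\in[0,r_*]$. Given these, sample $\sigma$ from $\mathcal G_y$ and $\tau$ from $\mathcal G_{y'}$ independently. Then each moment of $Z$ is bounded uniformly in $N$, $w$ and $(r_e)$.}

\medskip\noindent{\it Proof.} We combine Lata\l a's argument and the cavity method \cite{Tal} with Chatterjee's use of log-convexity \cite{Cha}.

By the Hermite expansion, the mean of each monomial in the $\sigma_i\tau_i$ is a power series in $(r_e)$ with nonnegative coefficients. So (\ref{dom}) holds, and the even moments of $Z$ increase with each $r_e$. It suffices to treat $r_e\equiv r_*$. Write $\E_r$ for the expectation when $r_e\equiv r$. If $\sigma',\tau'$ are further samples from the two Gibbs measures, integration by parts gives
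\begin{equation}
\partial_{r_e}\E\psi(\sigma,\tau)=a^2w_e\,\E\big[\psi(\sigma,\tau)(\sigma_e-\sigma_e')(\tau_e-\tau_e')\big].\label{ibp}
\end{equation}
Changing the sign of all $y_e$ with $e\ni i$ has the effect of flipping $\sigma_i$. We call this gauge symmetry.

Let $\phi(r,\theta)=\E_r\cosh(\theta Z^2)$. At $r=0$, gauge symmetry and Hoeffding's inequality give $\phi(0,2\theta_0)\le2$ for $\theta_0=1/(8L^4)$. Since $|Z|\le L^2\sqrt N$, (\ref{dom}) shows that $q=a^2|Q_w|/C$ satisfies $\E_rq^{2j}\le\E_rZ^{4j}$ for all $j$, with a suitable $C$. The same holds when $q$ is evaluated at $(\sigma,\tau')$, $(\sigma',\tau)$ or $(\sigma',\tau')$. For $q,x\ge0$,
\[
q\cosh\theta x\le q\sinh\theta q+x\sinh\theta x+2/\theta,
\]
and $x\sinh\theta x$ is an even power series with nonnegative coefficients. Summing (\ref{ibp}) over $e$, we get $\partial_r\phi\le C_1(\partial_\theta\phi+1/\theta)$. Following the line $\theta=2\theta_0-C_1r$ shows that $\phi(r_0,\theta_0)\le C$ for some fixed $r_0>0$.

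If $r_*\le r_0$ we are done. Otherwise write $r_*=r_0^\alpha$ with $0<\alpha<1$. H\"older's inequality for the power series in $r$ gives
\[
\E_{r_*}R^{2j}\le(\E_{r_0}R^{2j})^\alpha(\E_1R^{2j})^{1-\alpha}\le C_jN^{-j\alpha}.
\]
So for each $\delta>0$, the probability that $|R|>\delta$ decays faster than any power of $N$.

Let $\|\cdot\|$ be the $L^{2j}$ norm under $\E_{r_*}$. Let $Z_i$ be $Z$ with its $i$-th term removed, and $\psi_i=\sigma_i\tau_iZ_i^{2j-1}$. Then
\[
\|Z\|^{2j}\le N^{-1/2}\sum_i\E_{r_*}\psi_i+C(1+\|Z\|^{2j-2}).
\]
Lower the correlations $r_e$ with $e\ni i$ from $r_*$ to $0$. At the end of this path $\E\psi_i=0$, by gauge symmetry. Along the path, comparison of coefficients bounds the $L^{2j}$ norm of $Z_i$ by $\|Z\|$, and that of $\sum_{e\ni i}w_e\sigma_e\tau_e$ by $C\|(\sigma\cdot\tau)^{p-1}\|$. By (\ref{ibp}) and H\"older's inequality,
\[
\|Z\|^{2j}\le C\|Z\|^{2j-1}\|ZR^{p-2}\|+C(1+\|Z\|^{2j-2}).
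\]
Since $p\ge3$, we have $\|ZR^{p-2}\|\le\delta\|Z\|+o(1)$ for every $\delta\in(0,1)$. Choosing $\delta$ small bounds $\|Z\|$. \done

\medskip
The third step constructs the measure on near maximizers. Define the cut norm $\|u\|_\square=\max_{z\in\{\pm1\}^N}|\ip u{\hat z}|$. By multilinearity, $|Q_u(\sigma,\tau)|\le L^{2p}\|u\|_\square$ on $\Omega^2$.

\medskip\noindent
{\bf Lemma 3.} {\it Given $\eta,L,\varepsilon$, there is $\beta$ with the following property. Fix $h,n,C_\square$ and put $t_l=lh$. Let $W$ be a standard Brownian motion in $\mathbb R^{\cE}$ for a filtration $(\cF_t)$. For $1\le l\le n$, let $v_l\in\{0,1\}^{\cE}$ be $\cF_{t_{l-1}}$-measurable, and let $w_l\in[0,1]^{\cE}$ be deterministic, with
\begin{equation}
\|v_l-w_l\|_\square\le C_\square N^{(p+1)/2}\quad\text{almost surely}.\label{cut}
\end{equation}
Let $Y_0=0$, let $dY_t=v_l\,dW_t$ during the round $(t_{l-1},t_l]$, and put $Y=Y_{t_n}$. Then there are a random positive measure $\rho$ on $\Omega$ with $\E\rho(\Omega)=1$, and predictable processes $\chi_e$ with $|\chi_e|\le2L^{2p}$, such that $S=\int\hat\sigma\,d\rho$ and $J_e=\int_0^{t_n}\chi_e\,dY_{t,e}$ satisfy
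\begin{align}
\E|S-aJ|^2&=o(N),\label{lin}\\
\E\int H_Y\,d\rho&\ge\cM\Big(h\sum_lw_l\Big)-2\varepsilon N-o(N).\label{en}
\end{align}
The errors depend only on $N$ and the fixed parameters.}
\medskip

It will be essential that $\beta$ and the bound on $\chi$ do not depend on $h,n,C_\square$. The constants $C$ in the proof may depend on them.

\medskip\noindent{\it Proof.} Choose $\beta$ so that $|\Omega|e^{-\beta\varepsilon N}\to0$. Choose $\kappa>0$ so that $2\sqrt\kappa\max_\Omega|H_G|\le\varepsilon N$ with probability tending to one.

{\it A comparison.} Consider the mean of a product of a fixed number of Gibbs weights, whose disorder arrays are jointly Gaussian and independent across $e$. Keep their means fixed, and change their variance and covariance arrays by arrays of cut norm $O(N^{(p+1)/2})$. We claim that the mean of the product changes by a bounded factor.

To see this, interpolate the covariances linearly. A second derivative of the product in the $e$-th entries equals the product times $a^2$ times a fixed linear combination of averages of $\sigma_e\tau_e$. These averages are taken over measures on $\Omega^2$ that do not depend on $e$. Summing over $e$, the logarithmic derivative of the mean is $O(a^2N^{(p+1)/2})=O(N^{(3-p)/2})$. This is bounded because $p\ge3$.

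{\it The measure.} For $t\in(t_{l-1},t_l]$, define a profile $u_t$ and a law $\pi_t$ on pairs $\omega=(\sigma,\sigma')$ by
\[
u_t=(t_l-t)v_l+h\sum_{j>l}w_j+\kappa\mathbf 1,\qquad
\pi_t(\omega)=\E_G\big[\mathcal G_{Y_t+\sqrt{u_t}G}(\sigma)\,\mathcal G_{Y_t+\sqrt{u_t}G}(\sigma')\big].
\]
At $t=0$ use $u_0=h\sum_jw_j+\kappa\mathbf 1$. We write $\pi_t(\sigma)$ for the marginal and $\pi_t[f]$ for averages. Within each round, the backward heat equation shows that $\pi_t$ is a martingale, with
\begin{equation}
d\pi_t(\sigma)=a\sum_{\sigma'}\pi_t(\sigma,\sigma')\ip{\hat\sigma-\hat\sigma'}{dY_t},\qquad
d\pi_t(\omega)=a\,\pi_t(\omega)\ip{b_t(\omega)}{dY_t}.\label{ito}
\end{equation}
Here $b_t(\omega)$ is the conditional mean, given $\omega$, of $\hat\sigma+\hat\sigma'-2\hat\sigma''$, where $\sigma''$ is a third sample from the same Gibbs measure.

At the start of round $l$, the profile $w_l$ is replaced by $v_l$. By the comparison, $\pi_t(\omega)$ jumps by a factor in $[1/C,C]$. We undo the jumps of the marginal by setting, during round $l$,
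\[
\rho_t(\sigma)=A_l(\sigma)\pi_t(\sigma),\qquad A_l(\sigma)=\prod_{j=0}^{l-1}\frac{\pi_{t_j}(\sigma)}{\pi_{t_j+}(\sigma)}\le C.
\]
Then $\rho_t$ is a continuous martingale on $[0,t_n]$, starting from the marginal of $\pi_0$. We take $\rho=\rho_{t_n}$.

{\it Overlap moments.} Given $\cF_t$, sample $\sigma,\tau$ independently from the marginal of $\pi_t$. Conditionally on $\cF_{t_{l-1}}$, the comparison lets us replace $v_l$ by $w_l$ in their joint law, at the cost of a bounded factor. The resulting law depends on the past only through $Y_{t_{l-1}}$. We can therefore replace $v_{l-1},\dots,v_1$ in turn. We arrive at the setting of Lemma 2, with $r_*=nh/(nh+\kappa)$. Applying (\ref{dom}) conditionally on $\cF_t$, we obtain
\begin{equation}
\E\,\pi_t^{\otimes2}\big[Q_v^{2j}\big]\le C_jN^{pj}\label{mom}
\end{equation}
for every $t$ and every $\cF_t$-measurable $v\in[0,1]^{\cE}$.

{\it Off-diagonal correlations.} Let $\Psi(\omega)$ be the vector with coordinates $\sigma_e(\sigma_f-\sigma_f')$, indexed by pairs $e\ne f$. Put
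\[
\Sigma_t=\pi_t[\Psi\Psi^T]/D,\qquad\Gamma_{ij}=\ip{\Psi(\omega^i)}{\Psi(\omega^j)}/D,\qquad
V_t=\mathrm{tr}\,\Sigma_t^4=\pi_t^{\otimes4}[\Gamma_{12}\Gamma_{23}\Gamma_{34}\Gamma_{41}].
\]
Up to the terms $e=f$, whose sum is $O(D)$, the quantity $D\Gamma_{12}$ is a signed sum of four products of two overlaps $Q$. By (\ref{mom}), all moments of $\Gamma_{12}$ are bounded. We claim that $\sup_t\E V_t\to0$.

At time $0$, gauge symmetry makes the entry of $\Sigma_0$ indexed by $(e,f)$ and $(e',f')$ vanish unless $e\triangle f=e'\triangle f'$. Since $e\ne f$, each row has $O(N^{p-1})$ nonzero entries, each of size $O(1/D)$. Thus $\|\Sigma_0\|_{\rm op}\le C/N$ and $V_0\le CN^{-2}\pi_0^{\otimes2}[\Gamma_{12}^2]\to0$.

At a jump, $\Sigma_{t+}\le C\Sigma_t$ as quadratic forms, so $V_{t+}\le C^4V_t$. Within round $l$, It\^o's formula and (\ref{ito}) give
\[
\frac d{dt}\E V_t=a^2\sum_{1\le i<j\le4}\E\,\pi_t^{\otimes4}\Big[\Gamma_{12}\Gamma_{23}\Gamma_{34}\Gamma_{41}\sum_ev_{l,e}\,b_{t,e}(\omega^i)b_{t,e}(\omega^j)\Big].
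\]
The inner sum is the conditional mean of a fixed linear combination of overlaps $Q_{v_l}$ between independent samples. By (\ref{mom}) its $L^2$ norm is $O(N^{p/2})$. The derivative is therefore $O(N^{1-p/2})$. As the number of rounds is fixed, the claim follows. Consequently,
\begin{equation}
\E\big|\pi_t[A_l\Psi]\big|^2\le CD\,\E\|\Sigma_t\|_{\rm op}\le CD\,(\E V_t)^{1/4}=o(D).\label{off}
\end{equation}

{\it The barycenter.} By (\ref{ito}), $d\rho_t(\Omega)=a\ip{\pi_t[A_l(\hat\sigma-\hat\sigma')]}{dY_t}$. The squared norm of the integrand is at most $C\pi_t^{\otimes2}[|Q|]$. Hence
\begin{equation}
\E(\rho_t(\Omega)-1)^2\le CN^{1-p/2}.\label{mass}
\end{equation}
The barycenter $S_t=\int\hat\sigma\,d\rho_t$ starts at $0$ by gauge symmetry, and
\[
dS_{t,e}=a\sum_f\pi_t\big[A_l\,\sigma_e(\sigma_f-\sigma_f')\big]\,dY_{t,f}.
\]
By (\ref{off}), the terms $f\ne e$ contribute a vector with mean squared norm $a^2o(D)=o(N)$. Set $\chi_e=\pi_t[A_l\sigma_e(\sigma_e-\sigma_e')]/\rho_t(\Omega)$, so that $|\chi_e|\le2L^{2p}$. By (\ref{mass}), this normalization causes a further mean squared error $o(N)$. This proves (\ref{lin}).

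{\it The energy.} We use the error bound in the Sudakov--Fernique inequality \cite{ChaSF}. If two Gaussian fields on $\Omega$ have equal means, and their covariances differ by at most $\delta$, their expected maxima differ by at most $2\sqrt{\delta\ln|\Omega|}$. Replace $v_n,\dots,v_1$ by $w_n,\dots,w_1$ in turn, each time conditioning on the past. By (\ref{cut}), $\delta=O(1)$ at each step, so
\[
\E\max_\Omega H_Y=\cM\Big(h\sum_lw_l\Big)+O(\sqrt N).
\]
Each round is conditionally Gaussian, so also $\E\max_\Omega H_Y^2=O(N^2)$. By the choice of $\beta$ and $\kappa$, the set $\{H_Y<\max H_Y-2\varepsilon N\}$ has $\pi_{t_n}$-measure $o(1)$, uniformly in $Y$. Since $\rho\le C\pi_{t_n}$, this and (\ref{mass}) give (\ref{en}). \done

\medskip
Condition (\ref{cut}) can be enforced at a small cost in entropy. We use the greedy algorithm of \cite{FK} at a very fine scale.

\medskip\noindent
{\bf Lemma 4.} {\it There is a set $\mathcal W\subset[0,1]^{\cE}$ with $\ln|\mathcal W|\le C_pD/C_\square^2$ such that every $v\in[0,1]^{\cE}$ is within $C_\square N^{(p+1)/2}$ of $\mathcal W$ in cut norm.}

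\medskip\noindent{\it Proof.} Let $\theta=C_\square N^{(p+1)/2}/D$ and start from $w=0$. While $\pm\ip{v-w}{\hat z}>\theta D$ for some sign and some $z\in\{\pm1\}^N$, replace $w$ by $w\pm\theta\hat z$, clipped to $[0,1]$. Each step lowers $|v-w|^2$ by at least $\theta^2D$. So there are at most $\theta^{-2}$ steps, with $2^{N+1}$ choices each. Let $\mathcal W$ be the set of possible outputs. \done

\medskip
We can now assemble the pieces.

\medskip\noindent{\it Proof of Theorem 2.} Let $\mathcal A=\{\lambda(X)\le s\lambda_*\}$, and let $P_{\mathcal A}>0$ be its probability under $\bigotimes_e\nu_e$. From now on $X$ has the conditional law given $\mathcal A$. By (\ref{frob}), $|X|^2\le C_0D$ with $C_0=C_0(p,s)$.

Fix $\zeta>0$ and an integer $K\ge1$. Define $\varepsilon$ by
\begin{equation}
5\varepsilon=E_0\big(\sqrt{s^2+\zeta}-s\big)/\sqrt{p!}\,.\label{eps}
\end{equation}
Take $\eta,L$ from Lemma 1 and $\beta$ from Lemma 3. We will then choose a large integer $M$, next integers $k$, $T\ge K$ and $1/h$, and finally $C_\square$. None of these choices depends on $N$ or on the laws $\nu_e$.

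{\it Revealing the entries in blocks.} Let $\Xi_e$ be $X_e$ rounded toward zero to a multiple of $1/M$ if $|X_e|\le M$, and $0$ otherwise. We use the entropy telescoping behind the pinning lemma \cite{Pin}. Order the entries at random, and let $g(i)$ be the mean conditional entropy of the $(i+1)$-th entry of $\Xi$ given the first $i$. The function $g$ is nonincreasing, with values in $[0,\ln(2M^2+1)]$.

Cut the order into $k$ consecutive blocks of at most $\lceil D/k\rceil$ entries. Consider the law of block $j$ of $\Xi$ given the earlier blocks, and let $I_j$ be its mean relative entropy with respect to the product of its marginals. The average of $\sum_jI_j$ over orders is $\sum_i[g(i_0)-g(i)]$, where $i_0$ counts the entries preceding the block of the $(i+1)$-th entry. We can therefore fix an order with
\[
\sum_jI_j\le\lceil D/k\rceil\ln(2M^2+1).
\]
By Marton's inequality \cite{Mar}, a law on $d$ coordinates with relative entropy $I$ from a product law can be coupled to it with at most $\sqrt{dI/2}$ expected disagreements. So each block of $\Xi$ can be coupled to a block of an array $\Xi'$ whose entries, given the earlier blocks of $\Xi$, are independent and have the same marginals. By Cauchy--Schwarz, $\E|\Xi-\Xi'|^2\le C_MD/\sqrt k$ for large $N$.

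{\it Embedding in Brownian motion.} Let $\mu_e$ be the law of $X_e$, and $m_e$ the mean of $\Xi_e$, given the earlier blocks of $\Xi$. We generate the blocks in order. For block $j$, run fresh independent Brownian motions $B_e$, and use Skorokhod's embedding to write $\Xi_e'=m_e+B_e(T_e)$. Here $T_e$ is a stopping time and $|B_e|\le2M$ up to $T_e$, so $\E T_e^2\le CM^4$. Then sample block $j$ of $\Xi$ from the coupling. After the last block, sample $X$ given $\Xi$.

We claim that, for all sufficiently large $M$, suitable $k$, and all large $N$,
\begin{equation}
\frac1D\sum_e\E\min(T_e,K)\le s^2+2\zeta.\label{claim}
\end{equation}

Give block $j$ the time interval $((j-1)T,jT]$. Let $W$ be a standard Brownian motion in $\mathbb R^{\cE}$ whose increments on this interval, for $e$ in block $j$, are those of $B_e$ on $[0,T]$. The remaining randomness of block $j$ enters the filtration at time $jT$.

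Divide $[0,kT]$ into $n=kT/h$ rounds. If round $l$ starts at time $(j-1)T+t$ with $0\le t<T$, call $e$ active when it lies in block $j$ and $T_e>t$. If $t<K$, let $v_l$ be the indicator of the active entries and $v_l'=0$. If $t\ge K$, exchange these roles. Put $Y=\int v\,dW$ and $Y'=\int v'\,dW$. Then
\[
Y_e+Y_e'=B_e\big(\min(h\lceil T_e/h\rceil,T)\big),\qquad
\Theta_e:=h\sum_lv_{l,e}\in[\min(T_e,K),K].
\]
In particular, $\E(B_e(T_e)-Y_e-Y_e')^2\le h+CM^4/T$. Choose $k$, $T$ and $1/h$ so large that
\[
\E|\Xi-m-Y-Y'|^2\le\frac\zeta{2K}\cdot\frac DM .
\]
Suppose that (\ref{claim}) fails. Since $\Theta_e\le K$, Markov's inequality shows that, with probability at least $\zeta/(2K)$,
\begin{equation}
\sum_e\Theta_e\ge(s^2+\zeta)D\qquad\text{and}\qquad|\Xi-m-Y-Y'|^2\le D/M.\label{bad}
\end{equation}

{\it Freezing the profiles.} Take $C_\square$ large in Lemma 4. By the pigeonhole principle, there are deterministic $w_1,\dots,w_n\in\mathcal W$ such that the event $\mathcal B$ on which (\ref{bad}) holds and (\ref{cut}) holds for every $l$ satisfies
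\[
-\ln\Prob(\mathcal B)\le D/(2MkT).
\]
Let $\Prob'=\Prob(\,\cdot\mid\mathcal B)$, with expectation $\E'$. By Girsanov's theorem under a finite entropy condition \cite{Leo}, we can write $dW=d\widetilde W+\xi_t\,dt$, where $\widetilde W$ is a $\Prob'$-Brownian motion for the same filtration and
\[
\E'\int_0^{kT}|\xi_t|^2dt\le2\,\KL(\Prob'|\Prob)\le D/(MkT).
\]
Put $\widetilde Y=\int v\,d\widetilde W$ and $\widetilde Y'=\int v'\,d\widetilde W$. Collecting the errors from rounding, from (\ref{bad}) and from $\xi$, we get
\begin{equation}
X=\widetilde Y+(m+\widetilde Y')+X\mathbf 1_{|X_e|>M}+\Delta,\qquad\E'|\Delta|^2\le9D/M.\label{dec}
\end{equation}

{\it Testing against the barycenter.} Apply Lemma 3 to $\widetilde Y$ under $\Prob'$, obtaining $\rho$, $S$ and $J$. The bound $\lambda(X)\le s\lambda_*$ still holds almost surely, so $N^{-p/2}\ip XS\le s\lambda_*\rho(\Omega)$. Take expectations and divide by $\sqrt N$. Since $\E'|X-\widetilde Y|^2=O(D)$, (\ref{lin}) and (\ref{en}) give
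\begin{equation}
\frac{sE_0}{\sqrt{p!}}\ge\frac1N\cM\Big(h\sum_lw_l\Big)-2\varepsilon+\beta N^{-p}\,\E'\ip{X-\widetilde Y}J-o(1).\label{test}
\end{equation}
For any value of $\Theta$ occurring on $\mathcal B$, (\ref{cut}) and the Sudakov--Fernique error bound give $\cM(h\sum_lw_l)=\cM(\Theta)+O(\sqrt N)$. By Lemma 1 and (\ref{bad}), the first term on the right of (\ref{test}) is at least $E_0\sqrt{(s^2+\zeta)/p!}-\varepsilon-o(1)$.

Next insert (\ref{dec}). The variable $m_e$ is known before the martingale defining $J_e$ starts to move, and $v_lv_l'=0$. Hence $\E'\ip{m+\widetilde Y'}J=0$.

The quadratic variation of $J_e$ is at most $4L^{4p}K$, so $\E'J_e^4$ is bounded in terms of $p,K,L$. At most $C_0D/M^2$ entries of $X$ exceed $M$ in absolute value. H\"older's inequality gives
\[
\big|\E'\ip{X\mathbf 1_{|X_e|>M}+\Delta}J\big|\le C_2D/\sqrt M,
\]
where $C_2$ depends only on $p,s,K,L$. If $\beta C_2/\sqrt M\le\varepsilon$, then (\ref{eps}) and (\ref{test}) yield $0\ge\varepsilon-o(1)$. This contradiction proves (\ref{claim}).

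{\it Counting the entropy.} By the chain rule and convexity of relative entropy,
\begin{equation}
-\ln P_{\mathcal A}\ge\sum_e\E\,\KL(\mu_e|\nu_e).\label{chain}
\end{equation}
Condition on the blocks of $\Xi$ before that of $e$, and write $\E_e$ for this conditional expectation. Couple a variable $X_e'$ of law $\mu_e$ with $B_e$ so that its rounding is $\Xi_e'$. Let $\theta_e$ be the conditional probability of $\mathcal C_e=\{T_e\le K,\ |X_e'|\le M\}$, and let $\mu_e'$ be the conditional law of $X_e'$ on $\mathcal C_e$. With $\mathsf h$ the binary entropy function, (\ref{Lam}) gives
\[
\KL(\mu_e|\nu_e)\ge\theta_e\KL(\mu_e'|\nu_e)-\mathsf h(\theta_e)
\ge\theta_e\Lambda_{\nu_e}(\gamma)-\gamma\,\E_e[(X_e'-m_e)^2;\mathcal C_e]-\mathsf h(\theta_e).
\]
On $\mathcal C_e$, the variable $X_e'-m_e$ is within $1/M$ of $B_e(\min(T_e,K))$. The expectation above is therefore at most $\E_e\min(T_e,K)+3\sqrt K/M$.

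By (\ref{claim}) and $|X|^2\le C_0D$, the average of $\E(1-\theta_e)$ over $e$ is at most $\delta=(s^2+2\zeta)/K+C_0/M^2$. If $\delta\le1/2$, then (\ref{claim}), (\ref{chain}) and the concavity of $\mathsf h$ give, for large $N$,
\[
-\frac1D\ln P_{\mathcal A}\ge\frac1D\sum_e\min\{\Lambda_{\nu_e}(\gamma),\Lambda_0\}-\gamma\Big(s^2+2\zeta+\frac{3\sqrt K}M\Big)-\Lambda_0\delta-\mathsf h(\delta).
\]
The errors become arbitrarily small if we take $\zeta$ small, $K$ large, and then $M$ large. \done

\medskip
Theorem 2 has two further consequences. The first removes the centering near the typical value. Let $\nu$ be bounded, with mean $0$, variance $1$ and at least three points in its support. Then, for $s<1$ close enough to $1$,
\begin{equation}
\lim_{N\to\infty}\frac1D\ln\Prob(\lambda(X)\le s\lambda_*)=-\min\Big\{\KL(\mu|\nu):\ \int x\,d\mu=0,\ \int x^2d\mu=s^2\Big\}.
\end{equation}
Indeed, by the inverse function theorem the minimizer is $\mu\propto e^{bx-\gamma x^2}\nu$, with $b,\gamma$ small and continuous in $s$. The identity $\KL(\mu|\nu)+\KL(\nu|\mu)=\gamma(1-s^2)$ shows that $\gamma>0$. The lower bound follows as in (\ref{low}).

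For the upper bound, testing on the constant unit vector shows that the event forces $\sum_eX_e=o(D)$. With $z=\int e^{bx}d\nu$, its probability is thus $z^De^{o(D)}$ times its probability under the entry law $\nu'=e^{bx}\nu/z$. For small $\gamma$, Hoeffding's lemma gives $\int e^{2\gamma xy}d\mu\le e^{\gamma y^2}$, so the supremum defining $\Lambda_{\nu'}(\gamma)$ is attained at $y=0$. Theorem 2 now gives the rate $\Lambda_{\nu'}(\gamma)-\gamma s^2-\ln z=\KL(\mu|\nu)$.

The second consequence concerns unsymmetrized $n\times\dots\times n$ arrays with i.i.d.\ entries, the analogue of square Wishart data. Place such an array on the complete $p$-partite subset of $\cE$, with $N=pn$. Its injective norm is $p^{p/2}\lambda$. By Theorem 2, this norm is at most $sE_0\sqrt{pn}$ with probability at most $\exp[-n^p(\Phi_-(s)-o(1))]$. Here $E_0\sqrt{pn}$ is the typical value for standard Gaussian entries \cite{BS,DMc}.

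To conclude, for tensors of order at least three the Laplace transform of the squared top eigenvalue of centered data reduces, at speed $N^p$, to the one-dimensional problem (\ref{Lam}) for every entry law. Two cases of the tail itself are not settled here. If $\Lambda_\nu$ has a corner, we prove only the upper bound for $s^2$ between its one-sided derivatives. For two-point laws without centering, we also have only an upper bound. In the cases where the rate is exact, the picture differs from that of Gaussian matrices. Pushing the top eigenvalue of a matrix rearranges the sea, whereas for a tensor an independent tilt of the entries is already optimal.

\end{document}
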